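# Finite-Sample Nonidentifiability and Exact Minimax Risk for the Regression Step of Large-Scale IVA-G

Claude

*Autonomous unpublished manuscript*

***Abstract*—Independent vector analysis with the Gaussian model (IVA-G) can be scaled to many datasets by separating a small subset and regressing every other dataset on the subset's sources. Gabrielson et al. showed that, with infinitely many samples, this step fails for a source exactly when that source and one other are uncorrelated with their regressors. We replace this condition by one that holds at finite sample size and applies to all estimators. An explicit function of the sample size, the subset size and the source correlations gives the minimax interference of each source, up to absolute constants. No bound or gap condition is placed on the correlations, and a deflation method attains the bound without knowing them. When the function tends to zero and the dimensions grow more slowly than the sample size, it equals the minimax risk with leading constant one. As consequences, the Cramér–Rao bound can vanish for a source that no method recovers, and the existing analytic regression method can fail on data from which every source is recoverable.**

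***Index Terms*—Joint Blind Source Separation, Independent Vector Analysis, Identifiability, Minimax Estimation.**

## I. Introduction

Joint blind source separation recovers the latent sources of several datasets by using the dependence between corresponding sources. Independent vector analysis (IVA) groups these sources into independent source component vectors (SCVs), and IVA-G models each SCV as Gaussian [2], [3]. To make IVA-G feasible for thousands of datasets, Gabrielson, Yang, Vu, Calhoun and Adali [1] apply it to a subset only. Each remaining dataset is then demixed by regression on the subset's SCVs. This is called regIVA-G, or coreIVA-G when the subset is a coreset.

The main theorem of [1] characterizes failure of the regression step when the statistics are known exactly. It distinguishes only zero from nonzero correlations. It therefore does not say how weak a correlation may be, how the numbers of sources and regressors matter, or which method should be used.

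Several neighboring results are quantitative. Anderson et al. [3] give the Cramér–Rao bound (CRB) for IVA. With a single group of regressors, the problem is canonical correlation analysis (CCA), whose rates were studied by Cai and Zhang [4] and by Ma and Li [5]. The quantity $1/\theta_n$ used below already appears in the rate of [4]. These CCA results do not describe how the regressors of one source help to separate another.

The result closest in form to ours is that of Bi et al. [6], for the different model of sources whose variances change across environments. They bound each source's risk from below by a sum of inverse pairwise Fisher informations. They match it up to constants when the smallest pairwise information is large relative to the dimension. In the regression step, the Fisher information does not give the correct order, because the correlations with the regressors must also be learned.

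This paper makes the following contributions:

- We determine the minimax interference of every source up to absolute constants, for arbitrary correlations. This gives a necessary and sufficient condition for recovery, whose fixed-dimensional limit is the condition of [1].
- We attain this rate with a polynomial-time method that does not know the correlations.
- We determine the exact leading constant, while allowing the numbers of sources and regressors to grow.
- We prove that the analytic method of [1] can need more samples than necessary by an unbounded factor.

Section II states the model, and Section III recalls earlier results and tools. Section IV defines two regression methods. Section V states and proves the main theorem. Section VI compares it with existing bounds and methods, and Section VII concludes.

## II. Problem Formulation

Let the subset contain $K\ge1$ datasets (this number is $K_b$ in [1]). We store samples in rows. The new dataset is

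$$X=SA^\top\in\mathbb R^{T\times N},\qquad S=[s_1,\dots,s_N],\qquad N\ge2,$$

where $A$ is unknown and invertible. As in [1, Sec. V], the subset has been separated exactly, so we also observe its SCVs $Y_1,\dots,Y_N\in\mathbb R^{T\times K}$.

We use the IVA-G model. The matrices $[Y_n,s_n]$ are independent over $n$, and each has i.i.d. centered Gaussian rows with nonsingular covariance. The entries of $s_n$ have unit variance. A row of $Y_n$ has covariance $\Sigma_n$, and its covariance with the corresponding entry of $s_n$ is $\mathbf c_n$. The multiple correlation $\rho_n\in[0,1)$ is defined by $\rho_n^2=\mathbf c_n^\top\Sigma_n^{-1}\mathbf c_n$.

A demixing vector $w$ produces the signal $Xw=Sg$, where $g=A^\top w$. Its loss for source $n$ is the fraction of its power that is interference:

$$\ell_n=1-g(n)^2/|g|^2=\sin^2\angle(g,e_n).$$

For fixed $(\rho_m)$ and $(\Sigma_m)$, the minimax risk is

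$$M_n=\inf_{\hat w}\ \sup_{A,\,(\mathbf c_m)}\mathbb E\,\ell_n ,$$

where the $\mathbf c_m$ range over all vectors with the prescribed $\rho_m$. The estimator may use the $\rho_m$ and $\Sigma_m$.

| Symbol | Meaning |
|---|---|
| $\sigma_n^2,\ \kappa_n,\ \lambda_n$ | $1-\rho_n^2,\quad 1/\sigma_n^2,\quad \rho_n^2/\sigma_n^2$ |
| $\theta_n$ | $(T\rho_n^2)^2/(T\rho_n^2+K)$, which is at most $T$ |
| $\theta_{(1)}\le\dots\le\theta_{(N)}$ | the $\theta_n$ in increasing order |
| $P_n$ | orthogonal projector onto the column space of $Y_n$ |
| $\lvert\cdot\rvert,\ \lVert\cdot\rVert$ | Euclidean norm, operator norm |
| $c,\ C$ | positive absolute constants that may change between uses |

Table 1. Notation. Symbols introduced inside a proof are local to it.

The central quantity of the paper is

$$\boxed{\,R_n=\sum_{m\ne n}\frac1{\kappa_n\theta_n+\theta_m}\,}\tag{1}$$

with the convention $1/0=\infty$.

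## III. regIVA-G: Background

### A. Population conditions

Two methods are studied in [1]. The numerical method, regIVA-G-N, minimizes the IVA-G cost with the subset held fixed. The analytic method, regIVA-G-A, whitens $X$ and takes the principal eigenvector of

$$X^\top\Big(Y_nY_n^\top-\sum_{m\ne n}Y_mY_m^\top\Big)X.\tag{2}$$

Theorem 1 of [1] states that, for $T=\infty$, either method fails to identify source $n$ if and only if $\rho_n=\rho_m=0$ for some $m\ne n$.

The Fisher information for the pair $(n,m)$ is $T\left[\begin{smallmatrix}\kappa_n&1\\1&\kappa_m\end{smallmatrix}\right]$ [1], [3]. Inverting these blocks gives

$$\mathrm{CRB}_n=\sum_{m\ne n}\frac1{T(\kappa_n\rho_n^2+\rho_m^2)}\le R_n.\tag{3}$$

### B. Standard tools

We use the following facts.

- The largest singular value of a standard Gaussian $T\times N$ matrix exceeds $\sqrt T+\sqrt N+t$ with probability at most $e^{-t^2/2}$. The same bound holds for the smallest falling below $\sqrt T-\sqrt N-t$ [7]. For $T\ge 2N+4$ and $t\ge1$, also $\Pr(\sqrt T/\sigma_{\min}\ge Ct)\le t^{-(T-N)}$ [8, Prop. 10.4].
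- With probability at least $1-2e^{-t}$, $|\chi_k^2-k|\le C(\sqrt{kt}+t)$. For $\xi$ uniform on the unit sphere of $\mathbb R^d$ and $|y|\le1$, $\Pr(d\langle y,\xi\rangle^2>t)\le2e^{-ct}$ [7].
- The unit sphere of $\mathbb R^d$ contains a net of at most $9^d$ points such that $\|\Delta\|\le2\max_x|x^\top\Delta x|$, with $x$ in the net, for every symmetric $\Delta$ [7].
- (Davis–Kahan.) The principal eigenvector $u$ of $aa^\top+\Delta$ satisfies $\sin\angle(u,a)\le2\|\Delta\|/|a|^2$ [7].
- (van Trees.) Consider a smooth one-parameter model with Fisher information $\mathcal I(x)$, and give $x$ the density $\delta^{-1}\cos^2(\pi x/2\delta)$ on $[-\delta,\delta]$. Every estimator of a smooth function $\psi(x)$ satisfies $\mathbb E(\hat\psi-\psi)^2\ge(\mathbb E\psi')^2/(\mathbb E\mathcal I+\pi^2/\delta^2)$ [9].

## IV. Two Methods for the Regression Step

For a subspace $L$ and a projector $P$, let $\Lambda(L,P)$ be the maximum of $u^\top Pu$ over unit vectors $u\in L$, and let $u(L,P)$ be a maximizer. These are the leading squared canonical correlation and its canonical variate.

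### A. regIVA-G-D (Deflation method)

1) **Splitting step.** Form two halves of $T_1=\lfloor T/2\rfloor$ samples. In steps 1 and 2, unprimed symbols refer to the first half and primed symbols to the second. Set $L_N=\operatorname{col}X$ and $I_N=\{1,\dots,N\}$.

2) **Deflation step.** For $d=N,\dots,1$, set $L_d'=\{X'w:Xw\in L_d\}$ and
$$m_d=\arg\max_{m\in I_d}\Lambda(L_d',P_m'),\qquad u_{m_d}=u(L_d,P_{m_d}),$$
$$L_{d-1}=L_d\cap u_{m_d}^\perp,\qquad I_{d-1}=I_d\setminus\{m_d\}.$$
Define $w_m$ by $Xw_m=\sqrt{T_1}\,u_m$.

3) **Switching step.** Using all $T$ samples, test whether $\Lambda(\operatorname{col}X,P_n)\ge1/2$. If so, replace $w_n$ by the demixing vector of $u(\operatorname{col}X,P_n)$.

Removing strong sources first lets weak sources be estimated in a smaller space. The importance of the extraction order is familiar from deflation-based FastICA [10].

### B. regIVA-G-R (Refined method)

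This method uses the $\rho_m$. Fix $\eta\in(0,1/4)$ and set aside two pilot batches of $\lfloor\eta T\rfloor$ samples. Let $w$ be the output of regIVA-G-D for source $n$ on the first pilot. Let $\tilde w_1,\dots,\tilde w_N$ be the output of its steps 1 and 2 on the second.

On the remaining samples, with $T$ and $\theta_m$ now referring to those samples, define

$$B_m=\frac{P_m-(K/T)I}{(T-K)\rho_m^2},\qquad B_*=\frac IT-B_n,\qquad\omega_m=\frac{\theta_m}{\kappa_n\theta_n+\theta_m}.$$

Let $U_m=\omega_mB_m+(1-\omega_m)B_*$, omitting any term of weight zero. The output is

$$w^+=w-\sum_{m\ne n}\big(\tilde w_m^\top X^\top U_mXw\big)\tilde w_m.\tag{4}$$

The interference from source $m$ is thus measured twice, through $Y_m$ and through $Y_n$, and the two measurements are weighted by their precisions. Pairwise weighting of this kind is used in EFICA [11]. Subtracting $(K/T)I$ is the usual bias correction for regression with many instruments [12].

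Both methods depend on the data only through column spaces. Hence the law of their loss does not depend on $A$, on the $\Sigma_m$, or on the directions of the $\mathbf c_m$.

## V. Finite-Sample Nonidentifiability Conditions

**Theorem 1 (minimax risk of the regression step):** There are absolute constants $c,C,C_0$ such that the following holds.

(a) If $T\ge C_0(N+K)$, then for all $\rho_1,\dots,\rho_N\in[0,1)$ and every $n$,
$$c\min(1,R_n)\le M_n\le C\min(1,R_n).$$
The upper bound is attained by regIVA-G-D.

(b) Along any sequence of problems with $(N+K)/T\to0$ and $R_n\to0$,
$$M_n=(1+o(1))R_n.$$
The risk of regIVA-G-R is at most $((1-2\eta)^{-2}+o(1))R_n$.

In words: *source $n$ can be recovered if and only if $R_n\to0$, and $R_n$ is then the least interference that can be guaranteed.*

If $N$, $K$ and the $\rho_m$ are fixed and $T\to\infty$, then $R_n\not\to0$ exactly when $\rho_n=\rho_m=0$ for some $m\ne n$. This is the condition of [1].

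We first prove both lower bounds, then the upper bound in (a), and then the upper bound in (b). Throughout, $F_m=\kappa_n\theta_n+\theta_m$.

### A. Lower bounds for every method

Whitening the $Y_m$ reduces the problem to $\Sigma_m=I$. We take $\mathbf c_m=\rho_mv_m$, with the $v_m$ independent and uniform on the unit sphere of $\mathbb R^K$. Dropping the index, this gives
$$s=\rho Yv+\sigma z,$$
where $Y$ and $z$ are standard Gaussian and $Y,z,v$ are independent.

Let $p(s,Y)$ be the density after averaging over $v$, and let $\phi=-\nabla_s\log p$. Integration by parts gives $\mathbb E\phi=0$ and $\mathbb E\phi s^\top=I$. Therefore
$$\mathbb E|\phi|^2=T+j,\qquad j:=\mathbb E|\phi-s|^2.$$

**Lemma 1:** For each $\delta\in(0,1]$ there is $C_\delta>0$ such that $j\le(1+\delta)\kappa\theta+C_\delta$ whenever $T\ge C_\delta K$.

*Proof:* Let $\bar v=\mathbb E[v\mid s,Y]$. Then $\phi=\kappa(s-\rho Y\bar v)$ is the conditional mean of $z/\sigma$, so $j\le T\lambda$. This proves the claim if $T\rho^2\ge K/\delta$, since then $T\lambda\le(1+\delta)\kappa\theta$. It also proves the claim if $T\rho^2<K/\delta$ and $K$ is bounded in terms of $\delta$. We may therefore assume that $\rho^2<K/(\delta T)$ and that $K$ is large.

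We first bound $q=\mathbb E|\bar v|^2$. The function $a\mapsto\mathbb Ee^{\langle a,v\rangle}$ on $\mathbb R^K$ is radial and equals its own Laplacian. Hence $f(t)=\log\mathbb Ee^{tv(1)}$ satisfies
$$f''+f'^2+(K-1)f'/t=1.$$
Since $f''\ge0$, we get $t\ge(K-1)f'/(1-f'^2)$. The Legendre transform $f^*$ has derivative $(f')^{-1}$, so integration gives $f^*(x)\ge-\frac{K-1}2\log(1-x^2)$.

By the variational formula for relative entropy, the posterior of $v$ has divergence at least $f^*(|\bar v|)$ from the prior. Jensen's inequality and the Gaussian maximum-entropy bound now give, for the mutual information,

$$-\tfrac{K-1}2\log(1-q)\le I(v;s\mid Y)\le\tfrac12\mathbb E\log\det\!\Big(I+\tfrac\lambda KY^\top Y\Big)\le\tfrac K2\log\!\Big(1+\tfrac{T\lambda}K\Big).$$

Bernoulli's inequality yields $q\le\frac K{K-1}\frac{T\lambda}{T\lambda+K}$, and thus $T\rho^2q\le\frac K{K-1}\kappa\theta$.

Finally, $\phi-s=\lambda s-\kappa\rho Y\bar v$, where $|\bar v|\le1$ and $\mathbb E(\|Y\|-\sqrt T-\sqrt K)_+^2\le2$. It follows that

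$$\begin{aligned}\sqrt j&\le\lambda\sqrt T+\kappa\rho\big[(\sqrt T+\sqrt K)\sqrt q+\sqrt2\big]\\&\le\sqrt{\kappa\theta}\Big[\sqrt{\kappa(\rho^2+K/T)}+\kappa\big(1+\sqrt{K/T}\big)\sqrt{\tfrac K{K-1}}\Big]+\sqrt2\,\kappa.\end{aligned}$$

The last bracket and $\kappa$ both tend to one as $K\to\infty$ and $K/T\to0$. ∎

*Proof of the lower bounds:* There are three steps. We build a family of demixing matrices, bound its Fisher information, and apply the van Trees inequality. Ordered plane rotations are used in [6], and van Trees bounds over rotations in [13]. Here the rotations are conjugated by a diagonal matrix, which is what produces the exact constant.

*1) The family.* Put $\bar j_l=(1+\delta)\kappa_l\theta_l+C_\delta$. Relabel so that $n=N$ and $\bar j_1\le\dots\le\bar j_{N-1}$. Let $D_n=1$, and for $m<n$ let
$$D_m=1+\bar j_m/T,\qquad\bar F_m=\bar j_n+\bar j_m/D_m.$$
The map $x\mapsto x/(1+x/T)$ is increasing and concave, and it vanishes at zero. It sends $\kappa\theta$ to $\theta/(1-\rho^2+\theta/T)$. Since $\rho^2-\theta/T\le K/T$, we obtain

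$$\bar F_m\le\frac{1+\delta}{1-K/T}F_m+2C_\delta.\tag{5}$$

For $x\in\mathbb R^{N-1}$ with $|x|\le r\le1/8$, put $\alpha_m=x_m/\sqrt{D_m}$ and $D=\operatorname{diag}(D_l)$. Define
$$O_m=\exp\big(\alpha_m(e_ne_m^\top-e_me_n^\top)\big),\qquad A^{-1}=W=D^{-1/2}O_1\cdots O_{N-1}D^{1/2}.$$

Multiplying out gives $|W_{nm}|,|W_{mn}|\le|x_m|$ and $|W_{lm}|\le|x_lx_m|$ for distinct $l,m<n$. Also $|W_{mm}-1|\le x_m^2/2$ and $|W_{nn}-1|\le r^2/2$. Hence $\|W-I\|\le2r$. The same computation gives

$$\psi_m:=\frac{W_{nm}}{W_{nn}}=\frac{\sqrt{D_m}\tan\alpha_m}{\prod_{m<l<n}\cos\alpha_l},\qquad\frac{\partial\psi_m}{\partial x_m}\ge1,\qquad|\psi|\le2r.$$

*2) The Fisher information.* Suppose $\partial W=EW$, where $E$ has zero diagonal. The score is then $-\sum_{l\ne k}E_{lk}\phi_l^\top s_k$. By independence of the SCVs, its variance is

$$\sum_{l<k}\big[(T+j_l)E_{lk}^2+(T+j_k)E_{kl}^2+2TE_{lk}E_{kl}\big].\tag{6}$$

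For the derivative in $x_m$,
$$E=D_m^{-1/2}\,D^{-1/2}(ye_m^\top-e_my^\top)D^{1/2},\qquad y=O_1\cdots O_{m-1}e_n.$$
The unit vector $y$ is supported on $\{1,\dots,m-1,n\}$, and $y_n^2\ge1-r^2$. Substituting $j_l\le\bar j_l$ in (6), and using the ordering, bounds the information by

$$y_n^2\bar F_m+\sum_{l<m}y_l^2\,\frac{\bar j_l+\bar j_m}{D_m}\le(2-y_n^2)\bar F_m\le(1+r^2)\bar F_m.$$

*3) The risk.* Given $\hat w$, let $\hat\psi=(\hat w(m)/\hat w(n))_{m<n}$ if this vector is defined and has norm at most $4r$. Otherwise let $\hat\psi=0$. In both cases,
$$\sin^2\angle(\hat w,W^\top e_n)\ge\frac{|\hat\psi-\psi|^2}{(1+4r^2)(1+16r^2)}.$$
In the first case this follows from Lagrange's identity. In the second, the angle is at least $\arctan4r-\arctan2r$. Applying $W^{-\top}$ changes the sine by at most the condition number of $W$. Thus $\ell_n\ge(1-Cr)|\hat\psi-\psi|^2$.

Let $\bar R=\sum_{m<n}1/\bar F_m$. Give the $x_m$ independent squared-cosine priors of half-widths $r/\sqrt{\bar F_m\bar R}$, so that $|x|\le r$. Apply the van Trees inequality to each coordinate with the others fixed, and sum. This gives

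$$M_n\ge\frac{(1-Cr)\bar R}{1+r^2+\pi^2\bar R/r^2}.\tag{7}$$

For (a), take $\delta=1$ and let $r$ be a small constant. By (5), $\bar R\ge c\sum_m(F_m+1)^{-1}\ge c'\min(1,R_n)$, and (7) is increasing in $\bar R$.

For (b), $R_n\to0$ forces $\min_mF_m\to\infty$, so $\bar R\ge(1-o(1))R_n/(1+\delta)$. Take $r=R_n^{1/3}$ in (7), and then let $\delta\downarrow0$. ∎

### B. Upper bound for regIVA-G-D

We begin with a single CCA step. Fix one SCV and drop its index. Condition on $s$, and assume $T/2\le|s|^2\le2T$. Let $L$ be a fixed subspace of dimension $d\le N$, and let $p$ be the projection of $s$ on $L$. Call $L$ *aligned* with $s$ if $|p|^2\ge|s|^2/2$. Put
$$\beta=\frac{K-1}{T-1},\qquad\mathcal E(t)=\frac{\sqrt{K(d+t)}+d+t}T.$$
Since $K\theta\le T^2\rho^4$ and $\theta\le T\rho^2$,

$$\mathcal E(t)\le2\rho^2\sqrt{(d+t)/\theta}\qquad\text{whenever }d+t\le\theta.\tag{8}$$

**Lemma 2:** For $0\le t\le cT$, the following hold with probability at least $1-Ce^{-t}$:

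(i) $\Lambda(L,P)-\beta\le C\rho^2+C\mathcal E(t)$;

(ii) if $L$ is aligned, $\Lambda(L,P)-\beta\ge c\rho^2-C\mathcal E(t)$.

If $L$ is aligned and $d\ge2$, write $u(L,P)=\cos\varphi\,p/|p|+\sin\varphi\,\xi$ with $\varphi\in[0,\pi/2]$. Then $\xi$ is uniform on the unit sphere of $L\cap p^\perp$, and

(iii) $\Pr\big(\sin^2\varphi>C(d+t)/\theta\big)\le Ce^{-t}$ for all $t\ge0$.

*Proof:* Given $s$, an invertible column transformation turns $Y$ into $[y,z_2,\dots,z_K]$, where $y=\sqrt\lambda s+z_1$ and the $z_i$ are independent standard Gaussian vectors. Thus $P=yy^\top/|y|^2+\tilde P$. Given $y$, the matrix $\tilde P$ projects on a uniform $(K-1)$-dimensional subspace of $y^\perp$.

For a unit vector $x\perp y$, the variable $x^\top\tilde Px$ has the law of $\chi^2_{K-1}/(\chi^2_{K-1}+\chi^2_{T-K})$. It is therefore within $C(\sqrt{Kt}+t)/T$ of $\beta$ with probability at least $1-Ce^{-t}$. Taking a union bound over a net in $L$ shows that the compression of $P$ to $L$ is
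$$\beta I+(1-\beta)aa^\top+\Delta,\qquad a=\frac{\sqrt\lambda\,p+z_L}{|y|},\qquad\|\Delta\|\le C\mathcal E(t),$$
where $z_L$ is the projection of $z_1$ on $L$.

With probability at least $1-Ce^{-t}$, we also have $c\kappa T\le|y|^2\le C\kappa T$ and $|z_L|^2\le C(d+t)$. The first summand of $a$ then has norm at most $C\rho$, and at least $c\rho$ if $L$ is aligned. The second has norm at most $C\sqrt{(d+t)/T}$. This proves (i) and (ii).

If $d+t\le c\theta$, Davis–Kahan and (8) give
$$\sin\varphi\le C\sqrt{\frac{d+t}{T\rho^2}}+C\frac{\mathcal E(t)}{\rho^2}\le C\sqrt{\frac{d+t}\theta}.$$
Otherwise (iii) is trivial. Finally, orthogonal maps of $L\cap p^\perp$, extended by the identity, fix $s$ and preserve the law of $P$. Hence $\xi$ is uniform. ∎

The main difficulty is to control errors over $N$ adaptively ordered steps. For a threshold $\vartheta\in(0,T]$, define
$$J=\{m:\max(\theta_m,\theta_{(2)})\ge\vartheta\},\qquad\vartheta_d=\max(\theta_{(d)},\vartheta),\qquad Q=\sum_{d=1}^N\frac1{\vartheta_d}.$$

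**Lemma 3:** Let $g_m=A^\top w_m$ be the output of steps 1 and 2, signed so that $g_m(m)\ge0$. Put
$$Z=\min\Big\{1,\ \max_{m\in J}|g_m-e_m|^2+\max_{l\notin J}\sum_{m\in J}g_m(l)^2\Big\}.$$
Then $\mathbb EZ^2\le CQ^2$.

*Proof:* We may assume that $Q$ is below a small constant. Note that $d\le Q\vartheta_d$ and $N/T\le Q$. Halving $T$ changes $\theta_m$ by a bounded factor, so Lemma 2 applies to either half with the $\theta_m$ unchanged.

Let $\bar S=S/\sqrt{T_1}$, with columns $\bar s_l$, and let $\Gamma=\bar S^\top\bar S$. Condition on the sources of both halves, and assume $\|\Gamma-I\|,\|\Gamma'-I\|\le1/100$. This fails with probability at most $Ce^{-cT}\le CQ^2$.

All the $P_m$ and $P_m'$ are now independent. The *past* at step $d$ consists of all the $P_m'$ and of the $P_{m_k}$ with $k>d$. It determines $L_d$, $I_d$ and $m_d$, and it leaves the law of $P_{m_d}$ unchanged.

*1) Dual vectors.* We maintain a matrix $\Phi=[f_1,\dots,f_N]$ such that
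$$f_l\in L_d,\qquad\langle f_l,\bar s_k\rangle=\delta_{lk}\qquad(l,k\in I_d).$$
We also maintain an $N\times N$ matrix $H$. Initially $\Phi=\Phi_0=\bar S\Gamma^{-1}$ and $H=0$.

Call step $d\ge2$ *accurate* if its angle in Lemma 2 satisfies $\sin\varphi_d\le1/8$. Call it *active* if the following conditions hold, where the constant $c_1$ is fixed in part 3:

- all earlier steps were active and accurate;
- $I_d\cap J\ne\emptyset$;
- the current $H$ satisfies $\|H\|\le1/10$;
- $\theta_{m_d}\ge c_1\vartheta_d$.

Whether a step is active is determined by its past. At an active and accurate step, with $m=m_d$, set
$$H_{ml}=\frac{\langle f_l,u_m\rangle}{\langle f_m,u_m\rangle},\qquad f_l\leftarrow f_l-H_{ml}f_m\qquad(l\in I_{d-1}).$$
At other steps make no update. The update preserves the stated properties of $\Phi$, as well as the identity $\Phi_0=\Phi(I+H)$. Thus, while $\|H\|\le1/10$,

$$\|\Phi\|\le2,\qquad\|\Phi-\bar S\|\le2\|H\|+2\|\Gamma-I\|\le\tfrac14.\tag{9}$$

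For $l\in I_d$, it follows that $\operatorname{dist}(\bar s_l,L_d)\le1/4$ and $\operatorname{dist}(\bar s_l',L_d')\le1/3$. Both subspaces are therefore aligned with every remaining source.

Let $p$ be the projection of $\bar s_m$ on $L_d$, so that $\langle f_l,p\rangle=\delta_{lm}$. At an active and accurate step,

$$\langle f_m,u_m\rangle\ge\frac{\cos\varphi_d}{|p|}-2\sin\varphi_d\ge\tfrac12,\qquad\langle f_l,u_m\rangle=\sin\varphi_d\,\langle f_l,\xi\rangle\quad(l\in I_{d-1}).\tag{10}$$

*2) The norm of $H$.* At an active step, Lemma 2 gives $\sin^2\varphi_d\le C(d+\tau_d)/\vartheta_d$, where $\tau_d\ge0$ and $\Pr(\tau_d>t\mid\text{past})\le Ce^{-t}$.

Let $h_d$ be the row recorded at step $d$, or zero if there is none. Let $x$ be a unit vector determined by the past, and put $y=\sum_{l\in I_{d-1}}x_lf_l$. At an active step $|y|\le2$, and (10) gives
$$\langle h_d,x\rangle^2\le C\big(d\langle y,\xi\rangle^2+\tau_d\big)/\vartheta_d.$$
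Consequently $\mathbb E[\exp(c\vartheta_d\langle h_d,x\rangle^2)\mid\text{past}]\le2$.

Let $H_k$ collect the rows with $2^k<d\le2^{k+1}$. They are supported on at most $2^{k+1}$ coordinates, which are known when this block of steps begins. Iterating the last bound over the block, and taking a net on those coordinates, gives
$$\Pr\big(\|H_k\|^2>C(2^k+t)/\vartheta_{2^k}\big)\le e^{-t}.$$
The final matrix satisfies $H^\top H=\sum_kH_k^\top H_k$. Since $\vartheta_d$ is nondecreasing,

$$\big(\mathbb E\|H\|^4\big)^{1/2}\le C\sum_{2^k<N}\frac{2^k}{\vartheta_{2^k}}\le CQ.\tag{11}$$

In particular, $\Pr(\|H\|>1/10)\le CQ^2$. Some active step is inaccurate with probability at most $C\sum_de^{-c\vartheta_d}\le CQ^2$. Also, the maximum of $\sin^2\varphi_d$ over active steps is at most $C(Q+\sum_d\tau_d/\vartheta_d)$, which has $L^2$ norm at most $CQ$.

*3) The selected order.* For each $m$, consider the run in which $m$ may not be chosen while $d\ge2$. Its subspaces are independent of $P_m'$. They agree with those of the actual run as long as $m\in I_d$.

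Apply Lemma 2(i) and (ii) to these subspaces, with $t_{m,d}=\gamma\max(\theta_m,\vartheta_d)$ for a small constant $\gamma$. The total failure probability is at most
$$C\sum_{m,d}e^{-t_{m,d}}\le C\Big(\sum_de^{-\gamma\vartheta_d/2}\Big)^2\le CQ^2.$$

Suppose no failure occurs, and that step $d\ge2$ meets the first three conditions for being active. Let $*$ denote the strongest index in $I_d$. Then $\theta_*\ge\theta_{(d)}\ge\theta_{(2)}$, and $I_d$ meets $J$, so $\theta_*\ge\vartheta_d$. Hence $d+t_{m,d}\le(Q+\gamma)\theta_*$ for all $m\in I_d$.

Comparing the scores of $m_d$ and $*$, and using (8), gives
$$C\rho_{m_d}^2\ge\big(c-C\sqrt{Q+\gamma}\big)\rho_*^2.$$
For small $\gamma$ and $Q$, this implies $\theta_{m_d}\ge c_1\theta_*\ge c_1\vartheta_d$ with $c_1$ absolute. So the step is active.

*4) Conclusion.* By induction, outside an event of probability $CQ^2$, we have $\|H\|\le1/10$, and every step $d\ge2$ with $I_d\cap J\ne\emptyset$ is active and accurate. Put
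$$V=\|H\|^2+\|\Gamma-I\|^2+\max_{d\text{ active}}\sin^2\varphi_d.$$
By part 2, its $L^2$ norm on this event is at most $CQ$.

If $l$ is selected no later than the last index of $J$, then (9) gives $\min_\pm|u_l\mp\bar s_l|^2\le CV$. This includes selection at $d=1$, where there is no angular error. Since $u_l=\bar Sg_l$, the first maximum in $Z$ is at most $CV$.

Now let $l\notin J$. Either $l$ is selected before the last index of $J$, or it remains afterwards. Accordingly, $\bar s_l$ is within $C\sqrt V$ of $\pm u_l$ or of $f_l$, and this vector is orthogonal to all $u_m$ with $m\in J$. Hence $\sum_{m\in J}\langle u_m,\bar s_l\rangle^2\le CV$.

Finally, $\langle u_m,\bar s_l\rangle=g_m^\top\Gamma e_l$, and $G=[g_1,\dots,g_N]$ satisfies $GG^\top=\Gamma^{-1}$. Replacing $\Gamma$ by $I$ therefore bounds the second maximum by $CV$ as well. ∎

We will use the thresholds $\vartheta=\max(\gamma\theta_n,\theta_{(2)})$, with $0<\gamma\le1$. For these, $n\in J$. Since some $m\ne n$ has $\theta_m\le\theta_{(2)}$,

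$$Q\le\frac4\gamma\sum_{m\ne n}\frac1{\theta_n+\theta_m}\le\frac{4\kappa_nR_n}\gamma,\qquad\theta_m<\gamma\theta_n\ \text{ for }m\notin J.\tag{12}$$

*Proof of the upper bound in (a):* We may assume $R_n\le1$. We prove the stronger bound

$$\mathbb E\ell_n^2\le CR_n^2.\tag{13}$$

Suppose first that $\rho_n^2\le15/16$. Then $\kappa_n\le16$ and $R_n\ge cN/T$. By Lemma 3 and (12) with $\gamma=1$, the output of step 2 satisfies (13).

If $\rho_n$ is below a small constant, Lemma 2(i) shows that step 3 switches with probability at most $Ce^{-cT}\le CR_n^2$. Otherwise $\theta_n\ge cT$, and Lemma 2(iii) with $L=\operatorname{col}X$ shows that the CCA output also satisfies (13).

Now suppose that $\sigma^2:=\sigma_n^2<1/16$, so that $R_n\ge c\sigma^2N/T$. Let $\Pi=I-P_n$, and let $S_0$ contain the columns of $S$ other than $s=s_n$. We have $\Pi s=\sigma\Pi z$ for a standard Gaussian vector $z$, and $S_0$ is independent of $(s,z,\Pi)$.

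The CCA output is a unit vector $g$ minimizing $|\Pi Sg|^2/|Sg|^2$. The minimum $\mu=1-\Lambda$ satisfies $\mu\le\sigma^2|z|^2/|s|^2$. Writing $Sg=as+S_0\varepsilon$, stationarity gives
$$(S_0^\top\Pi S_0-\mu S_0^\top S_0)\,\varepsilon=-a\,(\sigma S_0^\top\Pi z-\mu S_0^\top s).$$

With probability at least $1-Ce^{-cT}$, we have $|z|^2\le2|s|^2$, $S_0^\top\Pi S_0\succeq TI/2$ and $S_0^\top S_0\preceq2TI$. Then $\mu\le2\sigma^2\le1/8$, so the method switches, and
$$\ell_n\le C\sigma^2\big(|S_0^\top\Pi z|^2+|S_0^\top s|^2\big)/T^2.$$
The right side has $L^2$ norm at most $C\sigma^2N/T$.

On the exceptional event, there are two cases. If the method does not switch, then $\ell_n\le1\le2\sigma^2|z|^2/|s|^2$. If it switches, then
$$\sigma_{\min}(\Pi S_0)\sqrt{\ell_n}\le\sigma|z|\,(1+\|S\|/|s|).$$
In either case $\ell_n/\sigma^2$ is dominated by a variable with bounded fourth moment. By Cauchy–Schwarz, this event contributes at most $C\sigma^4e^{-cT}$ to $\mathbb E\ell_n^2$. This proves (13). ∎

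### C. Upper bound for regIVA-G-R

**Lemma 4:** Let $b=K/T\le1/2$. Whenever the matrices are defined,
$$\mathbb E\,S^\top B_mS=e_me_m^\top,\qquad\mathbb E\,S^\top B_*S=I-e_ne_n^\top,$$
$$\mathbb E|B_ms_m|^2\le\frac1{(1-b)\theta_m},\qquad\mathbb E|B_*s_n|^2\le\frac1{(1-b)\kappa_n\theta_n}.$$
For unit vectors $x,y$, the variances of $x^\top S^\top B_mSy$, of $x^\top S^\top B_*Sy$ and of $x^\top S^\top B_*s_n$ are at most $C/\theta_m$, $C/\theta_n$ and $C/(\kappa_n\theta_n)$, respectively.

*Proof:* Write $s=\rho u+\sigma z$, where $u\in\operatorname{col}Y$ and $z$ are standard Gaussian and $z$ is independent of $Y$. Then $|Ps|^2$ has mean $T\rho^2+K\sigma^2$ and variance at most $C(T\rho^2+K)$. Also $|(I-P)s|^2=\sigma^2\chi^2_{T-K}$. Together with $\operatorname{tr}B_m=0$, these facts give the two means, and they give
$$\mathbb E|Bs|^2=\frac{T\rho^2+K\sigma^2/(1-b)}{T^2\rho^4},\qquad\mathbb E|B_*s|^2=\mathbb E|Bs|^2-\frac1T=\sigma^2\,\frac{T\rho^2+K/(1-b)}{T^2\rho^4}.$$

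They also give $\operatorname{Var}(s^\top Bs)\le C/\theta$. The identity
$$s^\top B_*s=\frac{\sigma^2}{T\rho^2}\Big[\Big(\rho^2+\frac b{1-b}\Big)\chi^2_{T-K}-|Ps|^2\Big]$$
gives $\operatorname{Var}(s^\top B_*s)\le C\sigma^4/\theta$.

For general $x$ and $y$, split off the coordinate of the source attached to the projector. The other sources are independent of that source and its projector. The mixed terms are controlled by $\mathbb E|Bs|^2$ and $\mathbb E|B_*s|^2$. The remaining term has variance at most $2\operatorname{tr}B_m^2\le C/\theta_m$ or $2\operatorname{tr}B_*^2\le C/\theta_n$. ∎

*Proof of the upper bound in (b):* Fix $\eta$, and let constants depend on it. Compute $F_m$ and $R_n$ from the final batch. This increases $R_n$ by a factor of at most $(1-2\eta)^{-2}$, so it suffices to show $\mathbb E\ell_n\le(1+o(1))R_n$.

Note that $\kappa_nR_n\to0$. This is clear when $\kappa_n\le2$, and otherwise $\kappa_nR_n\le N/\theta_n\le CN/T$.

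*1) The pilots.* The update is linear in $w$, so we may normalize $g=A^\top w=ae_n+\varepsilon$ to have unit length, with $\varepsilon\perp e_n$. By (13), $\mathbb E|\varepsilon|^4\le CR_n^2$.

Changing the sign of one SCV in the first pilot preserves the law of the data. It changes the sign of the corresponding coordinate of $g$, up to an irrelevant overall sign. Hence $\mathbb E\,\varepsilon(l)\varepsilon(k)=0$ for $l\ne k$.

Let $g_m=A^\top\tilde w_m$ and $G=[g_1,\dots,g_N]$. This matrix is independent of $g$. Since $GG^\top$ is an inverse sample covariance, $\|GG^\top-I\|\to0$ in every fixed moment.

Apply Lemma 3 and (12) to the second pilot, with $\gamma=\sqrt{\kappa_nR_n}$. We obtain a set $J\ni n$ such that $Z\to0$ in probability and $\max_{m\notin J}\omega_m\to0$.

By Lemma 4, the update (4) becomes
$$g^+-ae_n=\Xi\varepsilon-\sum_{m\ne n}\nu_mg_m.$$
Here $\nu_m$ is $g_m^\top S^\top U_mSg$ minus its mean given the pilots. With the convention $\omega_n=1$, the linear map $\Xi$ is
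$$\Xi e_l=(I-GG^\top)e_l+\sum_{m\ne l}\omega_mg_m(l)\,g_m\qquad(l\ne n).$$

*2) The bias.* We have
$$|\Xi e_l|\le\|I-GG^\top\|+\|G\|\Big(\sum_{m\ne l}\omega_m^2g_m(l)^2\Big)^{1/2}.$$
For $l\in J$, the sum is at most $(GG^\top)_{ll}-g_l(l)^2$. For $l\notin J$, on the event $Z<1$, it is at most $Z+\|G\|^2\max_{m\notin J}\omega_m^2$. Both bounds tend to zero in probability, uniformly in $l$.

The moments of $\|G\|$ are bounded, so $\max_l\mathbb E|\Xi e_l|^2\to0$. Independence and the sign symmetry then give
$$\mathbb E|\Xi\varepsilon|^2=\sum_{l\ne n}\mathbb E\varepsilon(l)^2\,\mathbb E|\Xi e_l|^2=o(R_n).$$

*3) The noise.* We use $|\sum_m\nu_mg_m|^2\le\|G\|^2\sum_m\nu_m^2$, and we split $\nu_m$ according to $g=ae_n+\varepsilon$.

By Lemma 4, the part due to $\varepsilon$ has conditional variance at most $C|g_m|^2|\varepsilon|^2\kappa_n/F_m$. Its total contribution is at most $C\kappa_nR_n^2=o(R_n)$.

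The other part is $a\,g_m^\top S^\top U_ms_n$. For fixed $x$, the variable $x^\top S^\top U_ms_n$ has mean zero and variance at most $C|x|^2/F_m$.

At $x=e_m$, its two terms $s_m^\top B_ms_n$ and $s_m^\top B_*s_n$ are uncorrelated. Indeed, rotation invariance makes $\mathbb E[s_ns_n^\top B_*]$ a multiple of the identity, and its trace is zero. The variance at $x=e_m$ is therefore at most
$$\frac1{1-b}\Big[\frac{\omega_m^2}{\theta_m}+\frac{(1-\omega_m)^2}{\kappa_n\theta_n}\Big]=\frac1{(1-b)F_m}.$$

For $m\in J$, the standard deviation at $x=g_m$ is thus at most
$$F_m^{-1/2}\big[(1-b)^{-1/2}+C|g_m-e_m|\big].$$
For $m\notin J$, treat the $B_m$ term and the coordinate $g_m(n)$ separately. Lemma 4 gives the bound
$$F_m^{-1/2}\big[(1-b)^{-1/2}|g_m|+C|g_m(n)|+C\sqrt{\omega_m}\,|g_m|\big].$$
Here $g_m(n)^2\le(GG^\top)_{nn}-g_n(n)^2\to0$, because $n\in J$. Both brackets tend to one in probability, uniformly in $m$, and have bounded moments. Hence
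$$\mathbb E\Big|\sum_{m\ne n}\nu_mg_m\Big|^2\le(1+o(1))R_n.$$

*4) The loss.* We have $\ell_n\le|g^+-ae_n|^2/a^2$ and $a^2=1-|\varepsilon|^2$. Moreover, $\Pr(|\varepsilon|^2>R_n^{1/4})\le CR_n^{3/2}$. Since $\ell_n\le1$, parts 2 and 3 give $\mathbb E\ell_n\le(1+o(1))R_n$.

Letting $\eta\downarrow0$ completes the proof of Theorem 1. ∎

## VI. Consequences

Throughout this section, $(N+K)/T\to0$.

### A. Comparison with the CRB and with CCA

Suppose all correlations equal some $\rho\le1/2$. Then the sources are recoverable if and only if

$$T\rho^2\gg N+\sqrt{NK}.\tag{14}$$

By (3), the CRB vanishes as soon as $T\rho^2\gg N$. So when $N\ll T\rho^2\ll\sqrt{NK}$, the condition of [1] declares every source identifiable and the CRB tends to zero, but no method is consistent. Formula (1) also shows that enlarging the subset without raising the correlations increases $R_n$.

An estimator that uses only $X$ and $Y_n$, such as CCA, behaves as if $\rho_m=0$ for all $m\ne n$. By Theorem 1 it needs $\kappa_n\theta_n\gg N$. Joint estimation can need much less.

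**Corollary 1:** Some estimator achieves $\mathbb E\max_n\ell_n\to0$, uniformly over the model, if and only if $\sum_{d=2}^N1/\theta_{(d)}\to0$.

*Proof:* Sufficiency is Lemma 3 with $\vartheta=\theta_{(2)}$. For necessity, let $n$ be a weakest source, so that $R_n\to0$ by Theorem 1. If $\kappa_n\le2$, the sum is at most $3R_n$. Otherwise all $\theta_m\ge cT$, and the sum is $O(N/T)$. ∎

For example, if $\theta_{(d)}=hd^2$ with $h\to\infty$ arbitrarily slowly, every source is recovered, even when the weakest have $\theta_n\ll N$. The omission of $\theta_{(1)}$ is the finite-sample form of the rule in [1] that one uncorrelated source is harmless.

### B. Comparison with regIVA-G-A

**Proposition 1:** Let $\Sigma_m=I$ and $\rho_m=\rho$ for all $m$. If $N,K\to\infty$ and $T\rho^2=o(N\sqrt K)$, then regIVA-G-A has $\ell_n\to1$ in probability.

*Proof:* Rotate columns so that $Y_m=[\rho s_m+\sigma z_m,\ Z_m]$, where $z_m$ and $Z_m$ are standard Gaussian and independent of $S$. In an orthonormal basis of $\operatorname{col}S$, the matrix (2) is proportional to $(K-1)I-V+\Delta$.

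Here $V$ comes from the $Z_m$ with $m\ne n$. It is Wishart with $\nu=(N-1)(K-1)$ degrees of freedom, and it is independent of $S$. The first columns and $Z_n$ contribute
$$\|\Delta\|=O_P(T\rho^2+N+\sqrt{NK})=o_P(\sqrt{N\nu}).$$

Since $N\to\infty$ and $N/\nu\to0$, the spectral distribution of $\tilde V=(\nu I-V)/\sqrt{N\nu}$ converges to the semicircle law on $[-2,2]$ [14]. The output $u$ satisfies $u^\top\tilde Vu\ge\lambda_{\max}(\tilde V)-o_P(1)$.

Fix $\delta>0$. Then $u$ lies, up to $o_P(1)$, in the span of the eigenvectors whose eigenvalues exceed $\lambda_{\max}-\delta$. This span has dimension at most $(f(\delta)+o_P(1))N$, where $f(\delta)\to0$ as $\delta\to0$. Its law is rotation invariant and independent of $S$. So the squared projection of $s_n/|s_n|$ on it has mean at most $f(\delta)+o(1)$.

Letting $\delta\to0$ shows that the output is asymptotically orthogonal to $s_n$. Since $\|S^\top S/T-I\|\to0$, the claim follows. ∎

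By (14), regIVA-G-A therefore needs more samples than necessary by a factor of order at least $\sqrt{\min(N,K)}$. For example, take $K=N$, $T=N^2$ and $\rho^2=N^{-3/4}$. Its interference tends to one, while $M_n\sim\frac12N^{-1/4}$.

## VII. Conclusion

The sum $R_n$ in (1) determines when the regression step of regIVA-G can recover a source and how accurately it can do so. It reduces to the condition of [1] in the population limit. It gives the minimax rate for every correlation profile, and it gives the exact minimax risk when both $R_n$ and $(N+K)/T$ are small.

The analysis assumes Gaussian i.i.d. samples and $T\ge C_0(N+K)$. Like the theorem it extends, it assumes uncorrelated SCVs and an exactly separated subset. The optimal rate is attained without knowledge of the correlations, whereas the method attaining the exact constant uses the $\rho_m$. We have not determined the finite-sample risk of regIVA-G-N, or the effect of errors in the subset's sources.
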